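\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry,hyperref}
\theoremstyle{plain}
\newtheorem*{mainresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathcal W}
\newcommand{\clZ}{\mathcal Z}
\newcommand{\clO}{\mathcal O}
\newcommand{\clP}{\mathcal P}
\newcommand{\clK}{\mathcal K}
\newcommand{\fkr}{\mathfrak r}
\newcommand{\ex}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\Rey}{\mathrm{Re}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
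\title[Sharp number of sensors for Navier--Stokes observers]{Sharp order of the number of fixed sensors for observers of the three-dimensional periodic Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A three-dimensional $L$-periodic flow, with viscosity $\nu$ and speed at most $U$, is to be estimated from finitely many measurements. The sensors are fixed in time and must work for every external force. For large $\Rey=UL/\nu$, the least number of such sensors is shown to be of order $\Rey^3$. The new part is the lower bound. For any $N\le c\,\Rey^3$ continuous functionals on a Sobolev space, linear or not, there is a smooth time-independent force with two distinct smooth steady flows, both of speed at most $U$, on which the functionals agree. The force depends on the functionals, and no bound on its size is claimed. A Luenberger type observer based on local averages attains the order $\Rey^3$.
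\end{abstract}
\maketitle

\section{Introduction}
Consider the Navier--Stokes equations in the torus $\T_L=\R^3/L\Z^3$, with an output $w(t)\in\R^N$,
\begin{equation}\label{NS}
\partial_ty-\nu\Delta y+\dv(y\otimes y)+\nabla p=f,\qquad \dv y=0,\qquad w=\clZ(y).
\end{equation}
We know $\nu>0$, the force $f$, and a bound $|y(x,t)|\le U$, but not the initial state. An observer uses these data and $w$ to produce an estimate $\widehat y(t)$, which should approach $y(t)$ as $t\to+\infty$. The components of $\clZ$ are called sensors. They are installed once, knowing only $(L,\nu,U)$. We ask how large $N$ has to be in terms of the Reynolds number
\[
\Rey\coloneqq UL/\nu.
\]

\subsection{The main result}
\begin{mainresult}
There are absolute constants $c>0$ and $\Rey_0\ge1$ such that the following holds for $\Rey\ge\Rey_0$.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=2.2em]
\item Let $N\le c\,\Rey^3$, let $m\ge0$ be an integer, and let $\clZ\colon H^m(\T_L)^3\to\R^N$ be continuous. Then, for some smooth time-independent force $f$, system~\eqref{NS} has smooth steady solutions $y_+$ and $y_-$, of zero mean, with
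\[
y_+\ne y_-,\qquad |y_\pm|\le U,\qquad \clZ(y_+)=\clZ(y_-).
\]
\item For each $r\in(0,1]$ there are at most $C_r\Rey^3$ averages, over cubes which fill the fraction $r$ of $\T_L$, and an explicit observer based on them, such that
\[
|\widehat y(t)-y(t)|_{L^2}\le\ex^{-U^2(t-s)/\nu}|\widehat y(s)-y(s)|_{L^2},\qquad t\ge s\ge0,
\]
for every force and solution as in Assumption~\ref{A:y}, and every divergence-free initial guess in $L^2$.
\end{enumerate}
\end{mainresult}

In the situation of~(i) the flows $y_\pm$ supply identical data for all time. Thus no observer can converge to both, whatever its structure, gain, or rate. Equally, no family of at most $c\,\Rey^3$ modes, nodes, volume elements, or nonlinear functionals is determining, for all forces, among the flows of speed at most $U$. Part~(ii) is a variant of known results, included to show that~(i) is sharp.

\subsection{Motivation}
Rodrigues~\cite{Rod} constructed semiglobal observers for a class of semilinear parabolic-like equations whose strong solutions may blow up. The three-dimensional Navier--Stokes nonlinearity satisfies his Assumption~2.4. The sensors are spread over the domain, and their number is increased until a Poincar\'e-like constant on the kernel of the output dominates the lower order terms. For~\eqref{NS} this principle asks for a few sensors in every cube of side comparable to $\nu/U$.

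The need for many sensors is supported in~\cite[Sect.~5.2]{Rod} by simulations of one observer for a scalar model. This leaves open whether the cost belongs to the method or to the problem. A small Poincar\'e-like constant only says that some slowly varying field is unseen at one instant. An observer has the whole history of the output, and may exploit unique continuation. For~\eqref{NS}, the Main Result shows that in the worst case no choice of fixed sensors, and no use of that history, saves more than a constant factor.

\subsection{On previous related works}
Upper bounds for the number of determining modes and nodes go back to~\cite{FP,FT}; see~\cite{JT} for two dimensions and~\cite{HT,CDK} for three. Observers built on such quantities appear in~\cite{AOT} and, for three-dimensional flows, in~\cite{BP}. For damped two-dimensional flows, the bounds in~\cite{IT} are sharp in the sense that they are comparable to the dimension of the attractor. The numbers of actuators and outputs for semiglobal stabilization are studied in~\cite{Opt}. There the controller acts on the flow, whereas here the flow is only observed.

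The closest work is that of Kalantarov, Kostianko, and Zelik~\cite{KKZ}, who point out that the sharpness of the classical upper bounds had not been studied. They show that the dimension of the attractor is not a lower bound: for autonomous equations in their class with finitely many equilibria, one generic nonlinear functional is determining. Their functional is chosen after the force. In the classical upper bounds, in~\cite{Rod}, and here, the sensors depend only on a size parameter. We know of no earlier lower bound, for arbitrary sensors and arbitrary observers, that matches such an upper bound for~\eqref{NS}.

Several tools have earlier sources. Fast decay is obtained by passing from one wave to the next, in the spirit of Meshkov~\cite{Mes}. Errors are recorded as symmetric stresses, as in convex integration~\cite{DS}. The kernel in Proposition~\ref{P:kernel} is a truncated relative of Faddeev's Green function, cf.~\cite{SU}. Proposition~\ref{P:core} is a localized form of the anisotropic kinetic alpha effect of Frisch, She, and Sulem~\cite{FSS}. The use of Borsuk's theorem against continuous measurements is classical in the theory of widths~\cite{DHM}.

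\subsection{Illustrating the construction}
Let $\nu=1$ and write $v\odot z\coloneqq v\otimes z+z\otimes v$. Divergence-free fields $v\pm z$ are steady solutions for a common force exactly when
\begin{equation}\label{lin}
-\Delta z+\dv(v\odot z)+\nabla p=0.
\end{equation}
We place a localized solution of~\eqref{lin}, an \emph{atom}, at each point of a lattice, and look for $z=\sum_js_jz_j$. With more amplitudes $s_j$ than sensors, Borsuk's theorem gives an unseen combination.

The atoms have tails, and the difficulty is to solve~\eqref{lin} exactly, with bounded $v$, where the tails cancel each other. We use atoms which decay like $\exp(-K\ex^{|x|})$. Bounded $v$ allows this because the Stokes system reduces to $\Delta^2$, which has double characteristics. With such decay one atom dominates all the others, except in very thin layers. Where an atom dominates, $v$ acts as a control which removes the error. From the thin layers the error is moved away without using $v$.

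\subsection{Contents and notation}
Section~\ref{S:assum} fixes the setting. Part~(ii) is proved in Section~\ref{S:upper} and part~(i) in Section~\ref{S:lower}. Section~\ref{S:final} contains a by-product and comments on the scope of the result. The three auxiliary propositions are proved in the Appendix.

We write $|\cdot|$ for Euclidean norms of vectors and matrices, $|\cdot|_\infty$ for the supremum norm, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Open balls are $B_r(x)$ and $B_r=B_r(0)$. The function $\chi$ is a smooth radial cutoff with values in $[0,1]$, equal to $1$ in $B_1$ and supported in $B_2$. The positive constants $c,C$ are absolute unless a dependence is indicated, and $X\asymp Y$ means $cY\le X\le CY$.

\section{Assumptions}\label{S:assum}
Let $\mathbf H$ be the space of divergence-free fields in $L^2(\T_L)^3$ and let $\mathbf V=\mathbf H\cap H^1(\T_L)^3$.

\begin{assumption}\label{A:y}
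We have $f\in L^2_{\rm loc}([0,+\infty),\mathbf V')$, and the target $y\in L^2_{\rm loc}([0,+\infty),\mathbf V)$ is a weak solution of~\eqref{NS} with $|y|\le U$ almost everywhere.
\end{assumption}

The equation then gives $\partial_ty\in L^2_{\rm loc}([0,+\infty),\mathbf V')$, so that $y$ is continuous in $\mathbf H$.

\begin{assumption}\label{A:Z}
The output operator $\clZ\colon H^m(\T_L)^3\to\R^N$ is continuous, for some integer $m\ge0$, and depends neither on time nor on the force.
\end{assumption}

This includes averages, Fourier coefficients, and point values of the velocity and of its derivatives, taken anywhere in the torus.

\section{Exponential stability of the error dynamics}\label{S:upper}
Divide $\T_L$ into $S^3$ cubes $Q$ of side $h=L/S$, and let $\omega_Q\subset Q$ be the concentric cube of volume $rh^3$. Let $I_Sz$ be equal, in $Q$, to the mean of $z$ over $\omega_Q$. It is determined by $3S^3$ scalar averages. The Poincar\'e inequality in a cube and scaling give $|z-I_Sz|_{L^2}\le c_rh|\nabla z|_{L^2}$. Let $\Pi$ be the nearest point projection of $\R^3$ onto $\overline{B_U}$. We take the observer of~\cite{AOT} with a saturated nonlinearity,
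\begin{equation}\label{obs}
\partial_t\widehat y-\nu\Delta\widehat y+\dv(\Pi\widehat y\otimes\Pi\widehat y)+\nabla\widehat p=f-\lambda I_S(\widehat y-y),\qquad\dv\widehat y=0.
\end{equation}

\begin{theorem}\label{T:upper}
Let Assumption~\ref{A:y} hold, $\lambda=5U^2/\nu$, and $S\ge\frac52c_r\Rey$. For each $\widehat y(0)\in\mathbf H$, system~\eqref{obs} has a unique global weak solution, and it satisfies the estimate in part~{\rm(ii)} of the Main Result.
\end{theorem}
\begin{proof}
We have $|\Pi a\otimes\Pi a-\Pi b\otimes\Pi b|\le2U|a-b|$. Thus the nonlinearity is globally Lipschitz from $\mathbf H$ to $\mathbf V'$, which gives well-posedness. Since $\Pi y=y$ and $\lambda c_rh\le2U$, the error $z=\widehat y-y$ satisfies
\[
\tfrac12\tfrac{\rm d}{{\rm d}t}|z|_{L^2}^2\le-\nu|\nabla z|_{L^2}^2+4U|z|_{L^2}|\nabla z|_{L^2}-\lambda|z|_{L^2}^2\le-\tfrac{U^2}\nu|z|_{L^2}^2.\qedhere
\]
\end{proof}

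\section{Necessity of a large number of sensors}\label{S:lower}
We prove the following normalized version of part~(i).

\begin{theorem}\label{T:main}
There are absolute constants $D$ and $C_*$ with the following property. Let $n\ge1$, $m\ge0$, and $N<n^3$ be integers. Let $g\colon H^m(\T_{nD})^3\times H^m(\T_{nD})^3\to\R^N$ be continuous, with $g(v,-z)=-g(v,z)$. Then there are smooth divergence-free fields $v,z$ in $\T_{nD}$, of zero mean, which solve~\eqref{lin} and satisfy
\[
z\ne0,\qquad|v|_\infty+|z|_\infty\le C_*,\qquad g(v,z)=0.
\]
\end{theorem}

To deduce~(i), let $\Rey\ge DC_*$, $n=\lfloor\Rey/(DC_*)\rfloor$, and $\sigma=nD/L$. Put $y_\pm(x)=\nu\sigma(v\pm z)(\sigma x)$ and $g(v,z)=\clZ(y_+)-\clZ(y_-)$. If $c<(2DC_*)^{-3}$ then $N<n^3$, and the theorem applies. We get $|y_\pm|\le\nu\sigma C_*\le U$. By~\eqref{lin}, the two fields $-\nu\Delta y_\pm+\dv(y_\pm\otimes y_\pm)$ differ by a gradient, so either can be taken as $f$.

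\subsection{Auxiliary results}
A \emph{stress} is a field, or distribution, of real symmetric $3\times3$ matrices. We write $R\equiv R'$ if $\curl\dv(R-R')=0$. In particular $\phi I\equiv0$ for scalar $\phi$, and $\inc\Phi\coloneqq\curl(\curl\Phi)^\top\equiv0$ for every stress $\Phi$. To a stress $M$ we associate the divergence-free field
\[
\W M\coloneqq\curl\curl\dv M=(\nabla\dv-\Delta)\dv M.
\]
The field $-\Delta\W M-\dv\Delta^2M$ is a gradient. Hence, with $z=\W M$,
\begin{equation}\label{equiv}
\Delta^2M+R\equiv0\quad\Longleftrightarrow\quad\curl(-\Delta z+\dv R)=0.
\end{equation}

Let $\Gamma(x)=-\chi(x)|x|/(8\pi)$. Then $\Delta^2\Gamma=\delta_0-\fkr$, with a radial $\fkr\in C_c^\infty(B_2)$. With $\Gamma_t=t\Gamma(\cdot/t)$ and $\fkr_t=t^{-3}\fkr(\cdot/t)$ we have
\begin{equation}\label{smooth}
R-\Delta^2(\Gamma_t*R)=\fkr_t*R.
\end{equation}
The operator $\clK_tR\coloneqq\W(\Gamma_t*R)$ vanishes on the stresses $\phi I$. Its kernel is supported in $B_{2t}$, is bounded by $C|x|^{-2}$, and has gradient bounded by $C|x|^{-3}$. Thus $\clK_t$ maps $L^\infty$ into $C^{1/2}$.

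Given $N_0\ge1$, let $\clP$ be the set of \emph{profiles} $(a,Z)$, where $|a|=1$ and
\[
Z(x)=\nabla\sum_{l=1}^{l_0}c_l\,\ex^{a\cdot x}\cos(b_l\cdot x+\theta_l),\qquad l_0\le N_0,\quad|c_l|\le N_0,\quad|c_1|\ge1/N_0.
\]
Here the $b_l$ are unit vectors orthogonal to $a$, and the lines $\R b_l$ form angles of at least $1/N_0$ with each other. The set $\clP$ is compact in $\R^3\times C^\infty(\R^3)^3$. The first proposition says that, near a profile, $v$ can remove most of an error.

\begin{proposition}\label{P:control}
Given $N_0$ and $\varepsilon>0$, there are $\ell\ge3$ and $C_\varepsilon$ such that the following holds. For each $(a,Z)\in\clP$ there is a linear map $R\mapsto(M,v,R')$, defined on the continuous stresses supported in $\overline{B_1}$, with values supported in $B_\ell$, such that $\dv v=0$,
\begin{gather*}
R+\Delta^2M+v\odot Z\equiv R',\\
|\W M|_{C^{1/2}}+|v|_\infty\le C_\varepsilon|R|_\infty,\qquad|R'(x)|\le\varepsilon\langle x\rangle^{-4}\ex^{a\cdot x}|R|_\infty.
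\end{gather*}
The map $R\mapsto(v,R')$ is continuous into $C^\infty$.
\end{proposition}

The second one will be applied to errors located in thin layers.

\begin{proposition}\label{P:kernel}
For $T\ge4$ and $|a|=1$ there is a real function $\Gamma^{T,a}$, supported in $B_{2T^{1.1}}$, such that $\Gamma^{T,a}-\Gamma\in C^\infty$ depends continuously on $(T,a)$, $\Delta^2\Gamma^{T,a}=\delta_0-\fkr^{T,a}$, and
\[
\sum_{i\le4}|\nabla^i(\Gamma^{T,a}-\Gamma)(x)|\le CT^2\ex^{a\cdot x},\qquad|\fkr^{T,a}(x)|\le CT^{-2}\langle a\times x\rangle^{-1/2}\ex^{a\cdot x}.
\]
\end{proposition}

The third one removes large errors where the velocity does not vanish, at the price of a large coefficient.

\begin{proposition}\label{P:core}
Let $\clO_1$ be a compact subset of a bounded open set $\clO$, and let $\Lambda\ge1$ and $\varepsilon'>0$. Consider the pairs $(z,F)$ where $|z|_{C^{1/2}(\clO)}\le\Lambda$, $|z|\ge1/\Lambda$ in $\clO$, and $F$ is a continuous stress supported in $\clO_1$ with $|F|\le\Lambda$. To each pair we can assign $(V,M,R')$, compactly supported in $\clO$, with $\dv V=0$,
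\[
F+\Delta^2M+V\odot(z+\W M)\equiv R',\qquad|R'|\le\varepsilon'.
\]
The fields $V$ and $R'$ stay in a bounded subset of $C^\infty$, and $\W M$ in a bounded subset of $C^{1/2}$. These three fields depend continuously on $(z,F)$ in the supremum norms.
\end{proposition}

\subsection{The approximate atom}\label{sS:atom}
For a large parameter $K$, set
\[
k(x)=K\ex^{|x|},\qquad A=\ex^{-k},\qquad a=\nabla\log A=-k\,\frac x{|x|},\qquad\widehat a=\frac ak,
\]
with $a(0)=0$. The function $A$ is the amplitude of the atom and $k$ is its local frequency. Since $|\nabla a|\le Ck$ for $|x|\ge\frac18$,
\begin{equation}\label{weight}
k(x)\asymp k(y),\quad A(x)\asymp A(y)\ex^{a(y)\cdot(x-y)},\qquad\text{if }|y|\ge\tfrac12,\ |x-y|\le4k(y)^{-1/2}.
\end{equation}

\subsubsection*{The outer part}
Take a maximal family of points $p_\alpha$ in $\{|x|\ge\frac34\}$ such that $|p_\alpha-p_\beta|\ge\min\{r_\alpha,r_\beta\}$ for $\alpha\ne\beta$. Here $r_\alpha=k_\alpha^{-1/2}$, and the subscript denotes evaluation at $p_\alpha$. The balls $B_{r_\alpha}(p_\alpha)$ cover $\{|x|\ge\frac34\}$. Each of the balls $B_{2r_\alpha}(p_\alpha)$ meets at most $N_1$ others, with $N_1$ absolute. Choose successively vectors $b_\alpha\perp a_\alpha$ of length $k_\alpha$, so that the lines $\R b_\alpha$ and $\R b_\beta$ form an angle of at least $1/N_1$ whenever these doubled balls meet. This is possible because each earlier neighbor excludes an arc of length at most $2/N_1$ from a circle of lines of length $\pi$. Define
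\[
M^{\rm out}=\sum_\alpha\frac{A_\alpha}{k_\alpha^3}\,\chi\Bigl(\frac{x-p_\alpha}{r_\alpha}\Bigr)\ex^{a_\alpha\cdot(x-p_\alpha)}\cos(b_\alpha\cdot x)\,\widehat a_\alpha\otimes\widehat a_\alpha,\qquad Z^{\rm out}=\W M^{\rm out}.
\]
The vector $\zeta=a_\alpha+\ii b_\alpha$ satisfies $\zeta\cdot\zeta=0$. Therefore, denoting the cutoff by $\chi_\alpha$,
\[
\Delta^2(\chi_\alpha\ex^{\zeta\cdot x})=\ex^{\zeta\cdot x}(2\zeta\cdot\nabla+\Delta)^2\chi_\alpha,\qquad\W(\ex^{\zeta\cdot x}\,\widehat a_\alpha\otimes\widehat a_\alpha)=k_\alpha^2\nabla\ex^{\zeta\cdot x}.
\]
We have $|(2\zeta\cdot\nabla+\Delta)^2\chi_\alpha|\le Ck_\alpha^2r_\alpha^{-2}=Ck_\alpha^3$. By~\eqref{weight},
\begin{equation}\label{out}
|\Delta^2M^{\rm out}|+|Z^{\rm out}|\le CA.
\end{equation}
Moreover, there is an absolute $N_0$ such that, for $K$ large and each $|y|\ge1$, some $(\widehat a(y),Z_y)\in\clP$ satisfies
\begin{equation}\label{profile}
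\bigl|A(y)^{-1}Z^{\rm out}(y+\xi/k(y))-Z_y(\xi)\bigr|\le C_\ell K^{-1/2},\qquad|\xi|\le\ell\le K^{1/2}.
\end{equation}
Indeed, freeze the cutoffs at $y$, and consider the terms with $\chi_\alpha(y)\ne0$. Replace $a_\alpha/k(y)$ by $\widehat a(y)$, and $b_\alpha/k(y)$ by the nearest unit vector orthogonal to $\widehat a(y)$. Each change is of order $k(y)^{-1/2}$. The resulting coefficients are bounded by~\eqref{weight}. One of them is bounded below, because $\chi_\alpha(y)=1$ for some $\alpha$. We fix this $N_0$.

\subsubsection*{The inner part}
For even $q\ge2$, the function $g_q=\frac1{q!}\partial_3^{q-2}|x|^{-1}$ is harmonic in $\R^3\setminus\{0\}$, homogeneous of degree $1-q$, and bounded by $|x|^{1-q}$. With the Legendre polynomial $P_q$,
\[
\W(g_q\,e_3\otimes e_3)=\nabla\bigl(|x|^{-q-1}P_q(x_3/|x|)\bigr).
\]
This field has modulus at least $|x|^{-q-2}$. To see this, note that $q(q+1)P_q(t)^2+(1-t^2)P_q'(t)^2$ has derivative $2tP_q'(t)^2$. It is therefore at least $q(q+1)P_q(0)^2\ge(q+1)/2$.

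We now remove the singularity. Modify $g_q\,e_3\otimes e_3$ in $B_{1/4}$ to a smooth stress. Every constant vector is the image under $\W$ of a cubic polynomial stress; for example, $\W(x_2^3\,e_1\odot e_2)=-6e_1$. Add $\chi(4x)$ times a small polynomial of this kind. By Sard's theorem, we can arrange that the associated field has finitely many zeros, all nondegenerate and in $B_{1/4}$.

Near each zero $x_*$, replace the stress by its Taylor polynomial of order four, using a cutoff of small radius. The field changes by $O(|x-x_*|^2)$, uniformly in that radius, so no new zeros appear. Call the resulting stress $\widetilde M$. Then $\Delta^2\widetilde M$ is constant near the zeros of $\W\widetilde M$. Every constant stress is $\inc$ of a quadratic polynomial stress, which we may cut off. Hence $\Delta^2\widetilde M\equiv\widetilde F$, where $\widetilde F$ is smooth, is supported in $\overline{B_{1/2}}$, and vanishes near these zeros.

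Let $\chi_K$ be a cutoff equal to $1$ in $B_{1+1/K}$ and supported in $B_{1+2/K}$. Set
\[
M^{\rm in}=\chi_K\,\eta^{1-q}\widetilde M(\cdot/\eta),\qquad F^{\rm in}=\eta^{-q-3}\widetilde F(\cdot/\eta).
\]
Outside $B_{\eta/2}$ we have $M^{\rm in}=\chi_Kg_q\,e_3\otimes e_3$. As $q\to+\infty$, $g_q\to0$ with all derivatives, locally uniformly in $\{|x|>1\}$. Let $\clO$ be $B_1$ without small closed balls around the zeros of $\W M^{\rm in}$. We take these balls inside $B_{\eta/2}$, disjoint from $\supp F^{\rm in}$, and of radius proportional to $\eta$. Given $K$, we choose first $q$ large and then $\eta\le K^{-2}$ small, so that
\begin{equation}\label{in}
\Delta^2M^{\rm in}\equiv F^{\rm in}+R^{\rm in},\qquad|R^{\rm in}|\le A,\qquad|\W M^{\rm in}|\ge1\ \text{ in }\overline\clO.
\end{equation}
Here $R^{\rm in}$ is the smooth error caused by $\chi_K$.

\subsection{Correction of one atom in the presence of the others}
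Given $P\ge K^{1/2}$, the admissible size of an error will be
\[
E\coloneqq\omega A,\qquad\omega\coloneqq\min\{k^{1/2},P\}\ge K^{1/2}.
\]
Note that~\eqref{weight} also holds with $E$ in place of $A$. Let $x_j=Dj$, $j\in\Z^3$, with $D\ge2$. From now on $A_j=A(\cdot-x_j)$, and likewise for $k,\omega,E,\tau$. Here $\tau=c\langle x\rangle^{-4}$, with $c$ such that $\sum_j\tau_j\le\frac12$. For a bounded nonzero sequence $s=(s_j)$, put
\[
G_j\coloneqq\frac{\sum_{i\ne j}|s_i|A_i}{|s_j|A_j}\in[0,+\infty].
\]
The atom $j$ dominates where $G_j$ is small.

\begin{proposition}\label{P:atom}
There are absolute constants $K$ and $C_1\ge1$ such that, for all $P\ge K^{1/2}$, $\gamma\in(0,\frac14)$, and $D\ge D_0(P,\gamma)$, the following holds. Let $s$ be as above, and let $\rho$ be a continuous stress in $\R^3$ with
\begin{equation}\label{rho}
|\rho|\le2E,\qquad\rho=0\ \text{ wherever }\ G_0>P/\tau.
\end{equation}
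Then there are $z=\W M$, divergence-free fields $v$ and $V$, and a stress $R'$, such that
\begin{gather}
\Delta^2M+(v+V)\odot z+\rho\equiv R',\qquad|R'|\le E/4,\label{at1}\\
|z|\le C_1A,\qquad|z|\ge\tfrac12\ \text{ on }\partial B_1,\label{at2}\\
|v|\le C_1\omega,\quad G_0\le2\gamma\text{ in }\supp v,\qquad|V|\le C_1,\quad\supp V\subset B_1.\label{at3}
\end{gather}
As $(s,\rho)$ varies, $z$ and $R'$ stay bounded in $C^{1/2}_{\rm loc}$, and $v$ and $V$ stay bounded in $C^\infty_{\rm loc}$. These four fields depend continuously on $(s,\rho)$, for the supremum norm of $s$ and locally uniform convergence of fields.
\end{proposition}

It is essential that $C_1$ depends on none of $P$, $\gamma$, and $D$.

\begin{proof}
We will fix $\varepsilon$, hence $\ell$ in Proposition~\ref{P:control}, and afterwards $K$. We write $C_\varepsilon$ for constants depending only on $\varepsilon$, and assume $K^{1/20}\ge100\ell$.

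\smallskip\noindent\emph{Step 1: splitting the error.}
Take a maximal family of points $y_\beta$ in $\{|x|\ge1+(\ell+2)/K\}$ with mutual distances at least $\frac12\min\{k(y_\beta)^{-1},k(y_{\beta'})^{-1}\}$. Take continuous $\varphi_\beta\ge0$, supported in $B_{1/k(y_\beta)}(y_\beta)$, whose sum is at most $1$ and equals $1$ in that region. The balls $\mathcal B_\beta=B_{\ell/k(y_\beta)}(y_\beta)$ do not meet $B_{1+2/K}$, and each point lies in at most $C_\varepsilon$ of them.

Let $\vartheta_\beta(s)\in[0,1]$ be a continuous function of $\sup_{\mathcal B_\beta}G_0$, equal to $1$ if this supremum is at most $\gamma$ and to $0$ if it is at least $2\gamma$. Let $\chi'$ be a cutoff equal to $1$ in $B_{1-1/K}$ and supported in $B_{1-1/(2K)}$. We write $\rho=\rho^1+\rho^2+\rho^3+\rho^4$, where
\[
\rho^1=\chi(\cdot/\eta)\rho,\qquad\rho^2=\sum_\beta\vartheta_\beta\varphi_\beta\rho,\qquad\rho^4=(\chi'-\chi(\cdot/\eta))\rho.
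\]
Each part is bounded by $2E$. Put $M^1=-\Gamma_{1/K}*\rho^1$. In $B_{3/K}$ we have $E\asymp E(0)$. By~\eqref{smooth} and $\eta\le K^{-2}$,
\begin{equation}\label{e1}
|\rho^1+\Delta^2M^1|\le CK^{-3}E,\qquad|\W M^1|\le CA.
\end{equation}

\smallskip\noindent\emph{Step 2: the region where the atom dominates.}
Fix $\beta$, and let $y=y_\beta$ and $\xi=k(y)(x-y)$. Apply Proposition~\ref{P:control}, in the variable $\xi$, to $\vartheta_\beta\varphi_\beta\rho$ and the profile $(\widehat a(y),Z_y)$. Multiply the resulting $M$ by $k(y)^{-4}$ and the resulting $v$ by $A(y)^{-1}$. Summing over $\beta$, we obtain $M^2$ and $v$. By~\eqref{weight}, the sum of the remainders at $x$ is at most
\[
C\varepsilon E(x)\sum_{\beta:\,x\in\mathcal B_\beta}\langle k(y_\beta)(x-y_\beta)\rangle^{-4}\le C_0\varepsilon E(x),
\]
where $C_0$ is absolute. We fix $\varepsilon=1/(16C_0)$. Using also~\eqref{profile}, we find
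\begin{equation}\label{e2}
\begin{gathered}
\rho^2+\Delta^2M^2+v\odot Z^{\rm out}\equiv R^2,\qquad|R^2|\le(\tfrac1{16}+C_\varepsilon K^{-1/2})E,\\
|v|\le C_\varepsilon\omega,\qquad|\W M^2|\le C_\varepsilon E/k\le C_\varepsilon K^{-1/2}A.
\end{gathered}
\end{equation}
By the choice of $\vartheta_\beta$, we have $G_0\le2\gamma$ in $\supp v$.

\smallskip\noindent\emph{Step 3: the set $\{\rho^3\ne0\}$ is thin.}
Fix $x$ with $r\coloneqq|x|\ge\frac12$. Put $k=k(x)$, $T=k^{1/20}$, and $\mathcal B=B_{10T^{1.1}/k}(x)$, and let $\mathcal B'$ be the concentric ball of half the radius. We claim that $\{\rho^3\ne0\}\cap\mathcal B'$ is covered by seven sets, each of which meets all lines of some direction in measure at most
\begin{equation}\label{thin}
C\bigl(\ell+(1+r)^2\bigr)/k.
\end{equation}
One set is the part of the shell $1-1/K\le|y|\le1+(\ell+2)/K$ in $\mathcal B'$, with the direction $x/|x|$. At any other point $y\in\mathcal B'$ with $\rho^3(y)\ne0$, there is $\beta$ with $\varphi_\beta(y)>0$ and $\vartheta_\beta<1$. Together with~\eqref{rho}, this gives $s_0\ne0$ and
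\begin{equation}\label{ridge}
G_0(y)\le CP(1+r)^4,\qquad G_0(y')>\gamma\ \text{ for some $y'$ with }|y'-y|\le4\ell/k.
\end{equation}

For $i\ne0$ let $d_i=\nabla\log(A_i/A_0)=a(\cdot-x_i)-a$. Then
\begin{equation}\label{di}
|d_i(x)|\ge c\,\frac{k+k_i(x)}{1+r},\qquad\text{and}\qquad|d_i(x)|\ge c\,\ex^{D/2}k\ \text{ if }r\le D/4.
\end{equation}
Indeed, if $|x-x_i|$ and $r$ differ by at least $1$, both bounds follow by comparing the lengths of the two vectors. Otherwise $r>D/4$, the lengths are comparable, and the unit directions differ by at least $(D-1)/r$.

The oscillation of $d_i$ in $\mathcal B$ is at most $C(k+k_i(x))k^{-0.9}$ if $|x-x_i|\ge\frac14$. If $|x-x_i|<\frac14$, it is at most $CK+Ck^{0.1}$, while $|d_i(x)|\ge k-2K$ and $k\ge K\ex^{D-1}$. Thus it is at most $|d_i(x)|/20$ in all cases, for $K$ and $D$ large.

Assign each $i\ne0$ to a vector $e\in\{\pm e_1,\pm e_2,\pm e_3\}$ with $e\cdot d_i(x)\ge|d_i(x)|/\sqrt3$, and split $G_0=\sum_eG^e$ accordingly. For these $i$, and $|u-e|\le\frac14$, we have $u\cdot d_i\ge|d_i(x)|/4$ in $\mathcal B$. Therefore, unless $G^e$ vanishes identically,
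\[
u\cdot\nabla\log G^e\ge d/4\quad\text{a.e. in }\mathcal B,\qquad d\coloneqq\inf_{i\ne0}|d_i(x)|.
\]
If $y$ satisfies~\eqref{ridge}, then $G^e(y')>\gamma/6$ for some $e$, and this monotonicity gives
\[
G^e(y)\le CP(1+r)^4,\qquad G^e(y+16\ell e/k)>\gamma/6.
\]
On a line parallel to $e$, the points of $\mathcal B'$ with these two properties form a set of diameter at most
\[
16\ell/k+4d^{-1}\log\bigl(CP(1+r)^4/\gamma\bigr).
\]
Take $D\ge\log(P/\gamma)$. The logarithm is at most $C(1+r)$ if $r\ge D/4$, and at most $CD$ if $r\le D/4$. Now~\eqref{di} gives~\eqref{thin}.

\smallskip\noindent\emph{Step 4: removing the error from the thin set.}
Put
\[
M^3(x)=-\int k(y)^{-1}\,\Gamma^{T(y),\widehat a(y)}\bigl(k(y)(x-y)\bigr)\rho^3(y)\,{\rm d}y,\qquad T(y)=k(y)^{1/20}.
\]
This vanishes in $B_{1/2}$. For $x$ as in Step~3, only $y\in\mathcal B'$ contribute. For these $y$ we have $|\widehat a(y)-\widehat a(x)|\,k|x-y|\le CT^{2.2}/k\le1$. Proposition~\ref{P:kernel} and~\eqref{weight} yield
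\[
|\rho^3+\Delta^2M^3|(x)\le CE(x)T^{-2}\int_{|\xi|\le5T^{1.1},\ \rho^3(x+\xi/k)\ne0}\langle\widehat a(x)\times\xi\rangle^{-1/2}\,{\rm d}\xi.
\]
For each of the seven sets, with direction $e$, take a unit vector $e'$ orthogonal to $e$ and to $\widehat a(x)$. Then $|\widehat a(x)\times\xi|\ge|e'\cdot\xi|$, and $e'\cdot\xi$ is constant along $e$. Integrating first along $e$, we bound the integral by $C(\ell+(1+r)^2)T^{1.1}T^{0.55}$. Since $T=(K\ex^r)^{1/20}$, we obtain
\begin{equation}\label{e3}
|\rho^3+\Delta^2M^3|\le C_\varepsilon K^{-1/100}E,\qquad|\W M^3|\le CT^{5.3}E/k\le CK^{-1/5}A.
\end{equation}
The second estimate uses the bound for $\nabla^3\Gamma^{T,a}$ and $E\le k^{1/2}A$.

\smallskip\noindent\emph{Step 5: the core.}
Let $M^\flat=M^{\rm out}+M^{\rm in}+M^1+M^2+M^3$ and $z^\flat=\W M^\flat$. By~\eqref{out}, \eqref{in}, and the estimates above, $|z^\flat|\ge1-C_\varepsilon\ex^{-K}\ge\frac12$ in $\overline\clO$, for $K$ large. Since $E\le k^{1/2}A$, the norms $|z^\flat|_{C^{1/2}(B_1)}$ and $|F^{\rm in}+\rho^4|_\infty$ are bounded in terms of $K$ alone. We apply Proposition~\ref{P:core} with
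\[
\clO_1=\supp F^{\rm in}\cup\{\eta\le|x|\le1-\tfrac1{2K}\},\qquad\varepsilon'=\inf_{B_1}A.
\]
It gives $V$ and $M^4$, compactly supported in $\clO$, such that with $M=M^\flat+M^4$ and $z=\W M$,
\begin{equation}\label{e4}
F^{\rm in}+\rho^4+\Delta^2M^4+V\odot z\equiv R^4,\qquad|R^4|\le A.
\end{equation}
The fields $V$ and $\W M^4$ are bounded in terms of $K$ alone.

\smallskip\noindent\emph{Step 6: conclusion.}
In $\supp v$ we have $z-Z^{\rm out}=\W(M^2+M^3)$. Thus the congruence in~\eqref{at1} holds with
\[
R'=\Delta^2M^{\rm out}+R^{\rm in}+(\rho^1+\Delta^2M^1)+R^2+(\rho^3+\Delta^2M^3)+R^4+v\odot\W(M^2+M^3).
\]
Since $A\le K^{-1/2}E$, estimates \eqref{out}, \eqref{in}, \eqref{e1}, \eqref{e2}, \eqref{e3}, and~\eqref{e4} give $|R'|\le(\frac1{16}+C_\varepsilon K^{-1/100})E$. We fix $K$ so large that this is at most $E/4$. Then~\eqref{at2} and~\eqref{at3} hold with $C_1$ depending only on $K$.

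Steps~1, 2, and~4 apply fixed linear operators, of bounded range in space, to the parts of $\rho$. The sequence $s$ enters only through the continuous functions $\vartheta_\beta$. The local bounds and the continuity therefore follow from Propositions~\ref{P:control}--\ref{P:core} and the kernel bounds after~\eqref{smooth}.
\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}
We fix $\gamma=1/(16C_1^2)$ and $P=\max\{K^{1/2},8C_1^2\}$. Then we fix $D\ge\max\{2,D_0(P,\gamma)\}$ so large that
\begin{equation}\label{D}
\omega_i=P\ \text{ for all }i\ne0,\qquad C_1\sum_{i\ne0}A_i\le\tfrac14,\qquad\text{in }\overline{B_1}.
\end{equation}
None of these constants depends on $n$. We identify a unit vector $s\in\R^{n^3}$ with a sequence which is $n$-periodic in each index. Define
\[
\mathcal E_s=\sum_j|s_j|E_j,\qquad\pi_j=\frac{(|s_j|E_j-\tau_j\mathcal E_s)_+}{\sum_i(|s_i|E_i-\tau_i\mathcal E_s)_+}.
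\]
The denominator is at least $\mathcal E_s/2>0$. Hence $\sum_j\pi_j=1$ and $\pi_j\le2|s_j|E_j/\mathcal E_s$. Where $\pi_j>0$ we have $G_j\le P/\tau_j$, because $1\le\omega\le P$.

Let $X$ be the space of continuous stresses in $\T_{nD}$, and let $Y\in X$ with $|Y|_\infty\le1$. Set $\rho_j=\pi_j\mathcal E_sY/s_j$, with $\rho_j=0$ if $s_j=0$. In a given compact set, $\pi_j$ vanishes when $|s_j|$ is small. So $\rho_j$ depends continuously on $(s,Y)$. It satisfies~\eqref{rho} after translation by $x_j$. Proposition~\ref{P:atom}, translated by $x_j$, gives $z_j,v_j,V_j,R_j'$. All of these are unchanged when $(s,Y)$ is replaced by $(-s,-Y)$. Define the periodic fields
\[
z=\sum_js_jz_j,\qquad v=\sum_j(v_j+V_j),\qquad R^+=\sum_js_jR_j'+\sum_j(v_j+V_j)\odot\sum_{i\ne j}s_iz_i.
\]

\smallskip\noindent\emph{Bounds.}
The $V_j$ have disjoint supports. So do the $v_j$, because $G_i\le2\gamma$ and $G_j\le2\gamma$ cannot hold at the same point for $i\ne j$. Thus $|v|\le C_1(P+1)$. Also $|z|\le C_1\sum_jA_j$, and this gives $C_*$. Both fields have zero mean, being periodizations of integrable divergence-free fields. If $|s_j|$ is maximal, then~\eqref{at2} and~\eqref{D} give $|z|\ge|s_j|/4$ on $\partial B_1(x_j)$. Hence $z\ne0$.

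By~\eqref{at2}, \eqref{at3}, and~\eqref{D},
\[
\Bigl|v_j\odot\sum_{i\ne j}s_iz_i\Bigr|\le4C_1^2\gamma|s_j|E_j\le\tfrac14\mathcal E_s,\qquad\Bigl|V_j\odot\sum_{i\ne j}s_iz_i\Bigr|\le\frac{2C_1^2}P\,\mathcal E_s\le\tfrac14\mathcal E_s.
\]
Therefore $\mathcal T(s,Y)\coloneqq R^+/\mathcal E_s$ satisfies $|\mathcal T(s,Y)|_\infty\le\frac34$.

\smallskip\noindent\emph{Fixed points are solutions.}
We have $\sum_js_j\rho_j=\mathcal E_sY$. Multiplying~\eqref{at1} by $s_j$, using~\eqref{equiv}, and summing, we find
\[
\curl\bigl(-\Delta z+\dv(v\odot z+\mathcal E_sY-R^+)\bigr)=0.
\]
If $Y=\mathcal T(s,Y)$, then~\eqref{lin} holds. In that case $z=\mathcal S_vz$, where $\mathcal S_vz\coloneqq\Delta^{-1}\mathbb P\dv(v\odot z)$ and $\mathbb P$ is the Leray projection. For smooth $v$ the operator $\mathcal S_v$ maps $H^i$ into $H^{i+1}$, so $z$ is smooth.

\smallskip\noindent\emph{Compactness.}
Here $n$ is fixed. Some component of $s$ has modulus at least $n^{-3/2}$. Thus only the indices $j$ in a finite set, independent of $s$, can have $G_j\le2\gamma$ somewhere in a given period cell. Hence $v$ varies continuously in a bounded, and so precompact, subset of $C^\infty(\T_{nD})^3$. The series $\sum s_jz_j$ and $\sum s_jR'_j$ converge uniformly in $(x,s,Y)$, for $x$ in that cell, and each term is bounded in $C^{1/2}$. Consequently the maps
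\[
\mathcal T(s,Y)\in X\qquad\text{and}\qquad\mathcal G(s,Y)\coloneqq g(v,\mathcal S_v^mz)\in\R^N
\]
are continuous and have precompact ranges. Both are odd in $(s,Y)$.

\smallskip\noindent\emph{The antipodal argument.}
Regard $\R^N$ as a proper subspace of $\R^{n^3}$. In the closure of $\Omega=\{|s|<1,\ |Y|_\infty<1\}\subset\R^{n^3}\times X$, define
\[
\Psi(s,Y)=\bigl(|s|\,\mathcal G(s/|s|,Y),\ Y-|s|\,\mathcal T(s/|s|,Y)\bigr),\qquad\Psi(0,Y)=(0,Y).
\]
This is an odd compact perturbation of the identity. By Borsuk's theorem~\cite[Sect.~8]{Dei}, if such a map has no zero on $\partial\Omega$, then its Leray--Schauder degree is odd, and so its range contains a neighborhood of $0$. But the range of $\Psi$ lies in the proper closed subspace $\R^N\times X$. Hence $\Psi(s,Y)=0$ at a point of $\partial\Omega$. There $|Y|_\infty\le\frac34$, so $|s|=1$. Thus $Y=\mathcal T(s,Y)$ and $g(v,z)=\mathcal G(s,Y)=0$.\qed

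\section{Final remarks}\label{S:final}
\subsection{On unique continuation}
A single atom gives the following example.

\begin{corollary}
For $\nu=1$ there are two distinct bounded smooth steady Navier--Stokes flows in $\R^3$, with the same smooth force, whose difference is $O(\exp(-\ex^{|x|}))$.
\end{corollary}
\begin{proof}
In Proposition~\ref{P:atom} take $s_0=1$ and $s_j=0$ for $j\ne0$, so that $G_0=0$. Give the convex set $\{|\rho|\le E\}$ the topology of locally uniform convergence. The map $\rho\mapsto R'$ sends it continuously into a precompact subset of itself. At a Schauder--Tychonoff fixed point, \eqref{lin} holds with coefficient $v+V$. The flows are $v+V\pm z$.
\end{proof}

In contrast, for unforced steady flows in exterior domains, a lower bound of the form $\exp(-C|x|^2\log|x|)$ holds under the assumptions in~\cite{LUW}.

\subsection{On the force}
The Reynolds number is defined here through the maximal speed. The flows $y_\pm$ may oscillate at scales far below $\nu/U$, and the force that sustains them may be very large. The result is therefore not a lower bound in terms of the Grashof number or of the energy dissipation. It also says nothing against the use of few sensors for one given force, or of sensors which change with time.

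\subsection{On other equations and domains}
We have not treated walls or plane flows. In the plane there is no circle of directions from which to choose $b_\alpha$. Nor does the proof cover the scalar equations in~\cite[Sect.~1.4]{Rod}. With the Laplacian in place of $\Delta^2$, the cutoffs in $M^{\rm out}$ would require a convection coefficient of size $k^{1/2}$, which is unbounded.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{equation}{0}

\subsection{Proof of Proposition~\ref{P:control}}
Fix $(a,Z)\in\clP$. Let $\mathcal X$ be the Banach space of continuous stresses $R$ such that $\langle x\rangle^4\ex^{-a\cdot x}R$ vanishes at infinity, with the corresponding supremum norm. We first show that
\[
\mathcal Y=\{\Delta^2M+v\odot Z+\phi I+\inc\Phi\mid M,v,\phi,\Phi\in C_c^\infty,\ \dv v=0\}
\]
is dense in $\mathcal X$. Let $S\in\mathcal X'$ annihilate $\mathcal Y$. Then $\ex^{a\cdot x}S$ is a tempered measure and
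\[
\Delta^2S=0,\qquad\curl(SZ)=0,\qquad\tr S=0,\qquad\inc S=0.
\]
Let $\sigma(\xi)$ be the Fourier transform of $\ex^{a\cdot x}S$. Differentiation of $S$ corresponds to multiplication of $\sigma$ by $\mu=-a+\ii\xi$. The first equation reads $(\mu\cdot\mu)^2\sigma=0$. So $\sigma$ is supported in the circle $\mathcal C=\{\xi\perp a,\ |\xi|=1\}$.

Write $Z=\sum_{b\in\mathcal F}c_b(a+\ii b)\ex^{(a+\ii b)\cdot x}$, where $\mathcal F=-\mathcal F\subset\mathcal C$ is finite and nonempty, and all $c_b\ne0$. The second equation becomes
\begin{equation}\label{conv}
\xi\times\sum_{b\in\mathcal F}c_b\,\sigma(\xi-b)(a+\ii b)=0.
\end{equation}
Fix $\xi_0\in\mathcal C$. Take $b=\xi_0$ if $\xi_0\in\mathcal F$, and any $b\in\mathcal F$ otherwise. Then $b+\xi_0\ne0$. A nonzero vector is a sum of two points of $\mathcal C$ in at most one way, up to order. Hence, near $b+\xi_0$, only the term $b$ contributes to~\eqref{conv}. With $\zeta=a+\ii b$, we conclude that near $\xi_0$ the distribution $\sigma$ solves
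\begin{equation}\label{alg}
\mu\times\sigma\times\mu=0,\qquad\tr\sigma=0,\qquad(\zeta+\mu)\times\sigma\zeta=0.
\end{equation}

At $\xi=\xi_0$ this linear system has no nonzero solution among complex symmetric matrices. Indeed, we have
\[
\mu\cdot\mu=\zeta\cdot\zeta=0,\qquad\mu\cdot\zeta=-1-b\cdot\xi_0\ne0,\qquad\zeta+\mu\ne0.
\]
The first equation in~\eqref{alg} says that the quadratic form of $\sigma$ vanishes in the plane $\{u\mid u\cdot\mu=0\}$. Hence $\sigma=\mu\odot e$ for some $e\in\mathbb C^3$. The second gives $\mu\cdot e=0$. The third gives $\mu(e\cdot\zeta)+e(\mu\cdot\zeta)=\lambda(\zeta+\mu)$ for some $\lambda\in\mathbb C$. Its product with $\mu$ gives $\lambda=0$. Its product with $\zeta$ then gives $e\cdot\zeta=0$, and so $e=0$.

Thus the coefficient matrix of~\eqref{alg} has a smooth left inverse near $\xi_0$, and $\sigma$ vanishes there. Hence $S=0$, and $\mathcal Y$ is dense by the Hahn--Banach theorem.

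Now let $R$ be supported in $\overline{B_1}$. The stress $-\Gamma*R$ replaces $R$ by $\fkr*R$, see~\eqref{smooth}. Divide $\overline{B_1}$ into finitely many small Borel sets $O_i$, and pick $y_i\in O_i$. For a fine enough partition, $\fkr*R$ differs in $\mathcal X$ by at most $\frac\varepsilon4|R|_\infty$ from
\[
\sum_i\fkr(\cdot-y_i)\int_{O_i}R.
\]
These sums lie in a finite-dimensional space. Approximating a basis of that space by elements of $\mathcal Y$, we obtain the required linear map, with $\varepsilon/2$ in place of $\varepsilon$. Its values are supported in one ball $B_\ell$.

For $(a',Z')\in\clP$ close to $(a,Z)$ we keep the same $M$ and $v$, and add $v\odot(Z'-Z)$ to $R'$. The estimate then holds with $\varepsilon$. Finitely many such neighborhoods cover $\clP$, which makes $\ell$ and $C_\varepsilon$ uniform.\qed

\subsection{Proof of Proposition~\ref{P:kernel}}
Let $\psi=\ex^{-a\cdot x}\fkr$ and $p(\xi)=(a+\ii\xi)\cdot(a+\ii\xi)=1-|\xi|^2+2\ii a\cdot\xi$. Using the radial cutoff $\chi$ in the complex plane, define real Schwartz functions $J$ and $\psi_T$ by their Fourier transforms,
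\[
\widehat J=\widehat\psi\,\frac{1-\chi(Tp)}{p^2},\qquad\widehat{\psi_T}=\widehat\psi\,\chi(Tp).
\]
Then $\Delta^2(\ex^{a\cdot x}J)=\fkr-\ex^{a\cdot x}\psi_T$. The derivatives of $\widehat J$ of order $l$ are bounded by $T^{2+l}$ times a fixed rapidly decreasing function. Hence, for all $i$ and $l$,
\[
|\nabla^iJ(x)|\le C_{i,l}T^2\langle x/T\rangle^{-l}.
\]

The function $\widehat{\psi_T}$ is bounded and invariant under rotations about $a$. It is supported in a solid torus of cross-section at most $CT^{-2}$, in which $|a\times\xi|\asymp1$. Integration in the angle produces the Bessel function $J_0(|a\times\xi||a\times x|)$. Since $|J_0(t)|\le C\langle t\rangle^{-1/2}$, we get $|\psi_T(x)|\le CT^{-2}\langle a\times x\rangle^{-1/2}$.

We take $\Gamma^{T,a}=\Gamma+\chi(x/T^{1.1})\,\ex^{a\cdot x}J$. The cutoff equals $1$ in $\supp\fkr$. Taking $l=60$, we see that the terms with derivatives of the cutoff are at most $CT^{-4}\ex^{a\cdot x}$. This is within the stated bound in $B_{2T^{1.1}}$.\qed

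\subsection{Proof of Proposition~\ref{P:core}}
We denote by $F^\circ$ the trace-free part of $F$, and by $\mathrm{Sym}_0$ the space of trace-free symmetric matrices. Let $\clK=-\Delta^{-1}\mathbb P\dv$. Its kernel is homogeneous of degree $-2$ and agrees with that of $\clK_t$ in $B_t$.

\smallskip\noindent\emph{Step 1: one eddy.}
Let $V\in C_c^\infty(B_1)^3$ be divergence-free and small in $L^\infty$. For $w\in\R^3$, a Neumann series in $L^\infty$ gives the solution of
\[
u_w+\clK\bigl(V\odot(w+u_w)\bigr)=0.
\]
Define $\alpha_V\colon\R^3\to\mathrm{Sym}_0$ by $\alpha_Vw=\int(V\odot(w+u_w))^\circ$. We claim that there are arbitrarily small $V$ for which the cubic form $w\cdot(\alpha_Vw)w$ is not divisible by $|w|^2$.

The term of degree three in $V$, in the expansion of $\alpha_Vw$, is the trace-free part of
\[
\beta_Vw=\int V\odot u^{(2)},\qquad u^{(2)}=\Delta^{-1}\mathbb P\dv(V\odot u^{(1)}),\qquad u^{(1)}=\Delta^{-1}\partial_wV.
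\]
The trace only contributes a multiple of $|w|^2$ to the cubic form. By analyticity in the amplitude of $V$ and by scaling, it suffices to find any divergence-free $V\in C_c^\infty$ such that $w\cdot(\beta_Vw)w$ is not divisible by $|w|^2$.

Consider first the periodic field $V=(\cos x_2,0,\theta)$, with $\theta=\cos x_1+\cos(x_1+x_2)$, and replace the integral by the mean. With $\Theta=\Delta^{-1}\theta$ we compute
\[
u^{(1)}=(w_2\sin x_2,\,0,\,\partial_w\Theta),\qquad u^{(2)}=e_3\,\Delta^{-1}\partial_1\bigl(\cos x_2\,\partial_w\Theta+w_2\theta\sin x_2\bigr).
\]
Only the $(3,3)$ entry of $V\odot u^{(2)}$ can have nonzero mean. Since $\partial_1\Theta=\sin x_1+\frac12\sin(x_1+x_2)$, for $w=e_1$ this mean is that of $-2\cos x_2\,(\partial_1\Theta)^2$, namely $-\frac12$. So the cubic form is $w_3^2$ times a nonzero linear form, and is not divisible by $|w|^2$.

To localize, write $V=\curl\mathcal A$ with a trigonometric polynomial $\mathcal A$ of zero mean, and put $V_\lambda=\curl(\chi(\cdot/\lambda)\mathcal A)$. For a constant symmetric matrix $S$,
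\[
S:\beta_{V_\lambda}w=-2\int\nabla\Delta^{-1}\mathbb P(SV_\lambda):\bigl(V_\lambda\odot\Delta^{-1}\partial_wV_\lambda\bigr).
\]
Each of the three factors results from applying to $\chi(\cdot/\lambda)\mathcal A$ a bounded Fourier multiplier which is smooth away from $0$. It equals $\chi(\cdot/\lambda)$ times its periodic counterpart, up to an error $O(\lambda^{1/2})$ in $L^2$. Moreover $V_\lambda-\chi(\cdot/\lambda)V=O(\lambda^{-1})$ uniformly. Hence $\lambda^{-3}\beta_{V_\lambda}$ converges to $\int\chi^3$ times the periodic tensor. Non-divisibility is an open condition, so the claim follows.

\smallskip\noindent\emph{Step 2: rotated eddies produce every stress.}
Fix $V$ as in the claim. For an orthogonal matrix $O$, the eddy $OV(O^\top\cdot)$ has the tensor $w\mapsto O(\alpha_VO^\top w)O^\top$. For $O=-I$ this is $-\alpha_V$. Under rotations, $\mathrm{Sym}_0\otimes\R^3$ splits into irreducible spaces of dimensions $3$, $5$, and $7$. The last one, $\mathcal H$, consists of the fully symmetric trace-free tensors. A tensor is orthogonal to $\mathcal H$ exactly when its cubic form is divisible by $|w|^2$. Hence the span of the orbit of $\alpha_V$ contains $\mathcal H$. Choose finitely many transformed eddies $V^1,\dots,V^{i_0}$, whose tensors $\alpha_i$ span that space and come in opposite pairs. Then $\sum_i\alpha_i=0$.

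For $w\ne0$ the matrices $\alpha_iw$ span $\mathrm{Sym}_0$. Indeed, if $S\in\mathrm{Sym}_0$ is orthogonal to all of them, then $S\otimes w\perp\mathcal H$. So the irreducible polynomial $|x|^2$ divides $(x\cdot Sx)(w\cdot x)$, which forces $S=0$.

Take the least-norm solution of $\sum_it_i\alpha_iw=-F^\circ$ and add a large common constant to the $t_i$. We obtain continuous functions $t_i(w,F)\in[1,C_\Lambda]$, for $1/\Lambda\le|w|\le\Lambda$ and $|F|\le\Lambda$, which still solve this equation.

\smallskip\noindent\emph{Step 3: a dilute array.}
Take $0<h\ll t$, with $4t<\operatorname{dist}(\clO_1,\partial\clO)$. Consider the cubes $Q$ of a grid of side $h$ which meet $\clO_1$. In each of them fix $i_0$ points $x_{Q,i}$, so that all these points are at mutual distance at least $ch$. Let $w_Q$ be the value of $z$ at the center of $Q$, and let $F_Q$ be the mean of $F$ in $Q$. Set
\[
\delta_{Q,i}=\bigl(h^3t_i(w_Q,F_Q)\bigr)^{1/2},\qquad V_{Q,i}=\delta_{Q,i}^{-1}\,V^i\Bigl(\frac{\cdot-x_{Q,i}}{\delta_{Q,i}}\Bigr),\qquad V=\sum_{Q,i}V_{Q,i}.
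\]
The radii $\delta_{Q,i}$ are $O(h^{3/2})$, and $\int|V_{Q,i}|\le C_\Lambda h^3$. Separating the eddy nearest to $x$ from the others, we get
\[
\sup_x\int_{B_{2t}(x)}|x-y|^{-2}|V(y)|\,{\rm d}y\le C|V^1|_\infty+C_\Lambda t.
\]
We take the eddy in Step~1 small enough, and then fix $t$ small. The operator $u\mapsto\clK_t(V\odot u)$ then has norm at most $\frac12$ in $L^\infty$, for all small $h$. Let $u$ solve
\[
u+\clK_t\bigl(F+V\odot(z+u)\bigr)=0,
\]
and put $M=-\Gamma_t*(F+V\odot(z+u))$. Then $u=\W M$. By~\eqref{smooth}, the required congruence holds with $R'=\fkr_t*(F+V\odot(z+u))^\circ$.

\smallskip\noindent\emph{Step 4: the remainder is small.}
Below, $o(1)$ refers to $h\to0$ and is uniform in $(z,F)$. Let $u_{Q,i}$ be the response of $V^i$ to $w_Q$ from Step~1, evaluated at $(x-x_{Q,i})/\delta_{Q,i}$. Put
\[
\Sigma=\sum_{Q,i}V_{Q,i}\odot(w_Q+u_{Q,i}),\qquad u^0=-\clK_t(F+\Sigma).
\]
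By scaling, $\int_Q\Sigma^\circ=\sum_i\delta_{Q,i}^2\alpha_iw_Q$. Therefore
\begin{equation}\label{mean}
\int_Q(F+\Sigma)^\circ=0,\qquad\int_Q|F+\Sigma|\le C_\Lambda h^3.
\end{equation}

Let $x\in\supp V_{Q,i}$. The eddy $(Q,i)$ contributes exactly $u_{Q,i}(x)$ to $u^0(x)$. The other eddies and $F$, in the cubes within distance $10h$ of $x$, contribute $O(h)$. By~\eqref{mean} and the gradient bound for the kernel, a cube at distance $d\ge10h$ contributes $O(h^4d^{-3})$. These terms add up to $O(h|\log h|)$. Thus $u^0=u_{Q,i}+o(1)$ in $\supp V_{Q,i}$, where also $z=w_Q+o(1)$. In other words,
\[
|V\odot(z+u^0)-\Sigma|\le o(1)|V|.
\]
Since
\[
(u-u^0)+\clK_t\bigl(V\odot(u-u^0)\bigr)=-\clK_t\bigl(V\odot(z+u^0)-\Sigma\bigr),
\]
we get $|u-u^0|_\infty=o(1)$. As $\int|V|$ is bounded independently of $h$, we have $V\odot(z+u)-\Sigma=o(1)$ in $L^1$. Finally, $\fkr_t*(F+\Sigma)^\circ=o(1)$ uniformly, by~\eqref{mean}. Hence $|R'|_\infty=o(1)$, and we fix $h$ so that $|R'|\le\varepsilon'$.

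With $t$ and $h$ fixed, $V$ depends smoothly on finitely many parameters $t_i\in[1,C_\Lambda]$, and $u$ is given by a uniformly convergent Neumann series. The stated bounds and the continuity follow.\qed

\end{document}
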